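# Yield Correlation and the Limits of Price Competition in Supply Chain Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does competition among many interchangeable suppliers keep wholesale prices near cost when yields are correlated? We study the two-stage game of Amelkin and Vohra, in which suppliers post prices, $n\ge2$ retailers form costly links, each supplier's output is split equally among its buyers, and demand is linear. We allow any joint distribution of bounded yields with coefficient of variation at most $v$, and impose no equilibrium selection rule. For markets with many small suppliers of each type, zero production costs and a common link cost that permits trade, we find the exact supremum of sustainable common prices. For fixed $v>0$ and large $n$, it is asymptotically a fraction $v\sqrt{3/(4n)}$ of the demand intercept, against at most $1/(n+1)$ under independence. Allowing costs to vary by type, we find the exact price of anarchy when suppliers of a type price alike. For arbitrary small suppliers and unrestricted prices, the price of anarchy of pure equilibria is $(1+v\sqrt{3/(4n)})^2$, up to a factor $1+O(n^{-1/2})$.

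## 1. Introduction

Suppliers of crops, chips and vaccines seldom fail independently, because they share weather, equipment and inputs. Such dependence is usually viewed as an obstacle to diversification. In price competition it is thought to help buyers, since it makes suppliers closer substitutes (Babich et al. 2007).

In this paper we show that correlation can instead disable price competition, and we determine by how much. We use the model of Amelkin and Vohra (2019a). Suppliers announce prices, retailers pay to link to them, and each supplier's output is divided among its retailers and sold on a market with inverse demand $\Delta-Q$. Amelkin and Vohra obtain zero wholesale prices with independent identical supplies, many firms, and a selection rule under which the cheapest suppliers are the active ones. We drop independence and the selection rule, and allow any $n\ge2$.

Our findings are governed by an explicit function $\Lambda(n,v)$, which equals $1+v\sqrt{3/(4n)}$ whenever $v(n-2)\ge2\sqrt{3n}$. Call a market *thick* if it has many small suppliers of each type.

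1. **Prices.** In thick markets with zero production costs and a common link cost that permits trade, the supremum of common equilibrium prices is exactly $\Delta(1-1/\Lambda)$. It is approached for every bounded marginal yield distribution, given suitable dependence and cheap links. Under independence, the price is at most $\Delta/(n+1)$, whatever the variance (Theorems 2 and 3).
2. **Welfare.** In thick markets with type-dependent costs, where suppliers of a type price alike, the price of anarchy is exactly $2(n+1)^2\Lambda^2/(n(2n+1))$. Retailers may randomize (Theorems 2 and 4).
3. **General chains.** For pure equilibria with small suppliers, the same law holds up to a factor $1+O(n^{-1/2})$, without thickness or symmetry. Worst-case efficiency is reached as $n\to\infty$ if and only if $v=o(\sqrt n)$ (Corollary 1).
4. **Contracts.** If each link commissions its own batch, then in thick markets with type-symmetric prices the effect of correlation disappears (Theorem 6).

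For example, take all-or-nothing yields with success probability one half, so $v=1$. Under independence, 99 retailers hold the common price to at most $\Delta/100$. The same guarantee under arbitrary dependence requires 7,351.

The square root has a simple origin. A retailer that leaves a shared supplier does not take that supplier's output off the market. Equilibrium therefore fixes margins only to within order $1/n$. This slack can pay for extra supply *variance* of order $1/n$, which is a fluctuation of order $1/\sqrt n$. Retailers can aim the fluctuation at the states in which a price cutter's yield is high, lowering the value of its output by order $v/\sqrt n$.

These are worst-case results. The high-price equilibria require retailers to coordinate on a new network after a price cut, and the cheapest-first rule would exclude them. Every such network is nevertheless an exact Nash equilibrium, so no agreement or repeated interaction is needed.

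We review prior work next. We then analyze network formation at fixed prices, bound the equilibria of the full game, and construct chains that attain the bounds.

## 2. Prior Work

Two literatures bear on our question. The first concerns *competition under yield uncertainty*. The closest work is Amelkin and Vohra (2019a), whose model we adopt. Their companion paper (2019b) uses market-clearing wholesale prices and also assumes independent yields. Babich et al. (2007) study price-setting suppliers with correlated defaults and one retailer. With two suppliers, they find that higher correlation lowers prices. Tang and Kouvelis (2011) have competing buyers and correlated yields, but exogenous wholesale prices. Deo and Corbett (2009) and Zhang et al. (2015) consider a single tier of uncertain producers. Rules for dividing one supplier's capacity are analyzed by Cachon and Lariviere (1999) and Liu (2012).

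The second concerns the *efficiency of equilibria*. Anderson and Renault (2003) bound surplus in Cournot markets, and Babaioff et al. (2014) study sellers facing a buyer with a combinatorial valuation. Like smoothness arguments (Roughgarden 2015), our upper bounds sum deviation inequalities. Here we must also control the different networks that can follow different price deviations.

Using one continuation equilibrium to enforce another is an old idea (Benoit and Krishna 1985), and Burdett et al. (2001) note that buyer coordination can support many posted prices. Our construction uses the low-agreement polynomials of Reed and Solomon (1960), as in the designs of Nisan and Wigderson (1994). The waste of profits on duplicate links is rent dissipation in the sense of Posner (1975). To our knowledge, the use of yield correlation to target punishments, and the resulting price and welfare laws, are new.

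## 3. Preliminaries

There are $n\ge2$ retailers and $m$ suppliers. Supplier $j$ has random supply $S_j\in[0,S^{max}]$, with mean $\mu_j>0$ and standard deviation $\sigma_j$. The joint distribution is arbitrary. The supplier has unit cost $k_j\in[0,\Delta)$, incurred on output sold, and charges $w_j\in[k_j,\Delta]$. A link to it costs the retailer $c_j>0$. Amelkin and Vohra take $k_j=0$ and $c_j=c$.

We treat $\Delta$ as a free parameter. Adding a constant to $\Delta$, all unit costs and all prices changes no payoff, so market prices can always be made positive.

Retailer $i$ chooses a set $g_i$ of suppliers. A supplier is *active* if its degree $d(j)$ is positive, and *vacant* otherwise. Table 1 collects the remaining notation.

**Table 1. Notation.**

| Symbol | Meaning |
|---|---|
| $\langle X,Y\rangle=\mathbb E[XY]$, $\Vert X\Vert$ | inner product and norm, averaging over supplies only |
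| $\mathbb E_g$ | expectation over retailers' randomization |
| $\mathbb S_+$ | set of active suppliers |
| $Q=\sum_{j\in\mathbb S_+}S_j$ | total supply |
| $Q_i=\sum_{j\in g_i}S_j/d(j)$ | supply of retailer $i$ |
| $a_j=\Delta-w_j-c_j/\mu_j$ | demand intercept net of price and link cost |
| $b_j=\Delta-k_j-c_j/\mu_j$ | the same when the supplier prices at cost |
| $\beta$, $\kappa$ | $1+1/n$ and $1+v^2$ |

**Definition 1 (Thick Market).** Fix $n$, $\Delta$ and finitely many types. Type $t$ has a bounded random variable $X_t\ge0$ of mean 1, a unit cost $k_t$, and a number $\gamma_t>0$. A *thick market* is a sequence of chains with $R$ suppliers of each type and common mean supply $\mu$, along which $\mu\to0$ and $\mu R\to\infty$. A supplier $j$ of type $t$ has link cost $\mu\gamma_t$ and supply
$$S_j=\mu(X_t+\xi_j)\ge0.$$
The noises $\xi_j$ are uniformly bounded, have mean zero, and are uncorrelated with each other and with all $X_t$. The market has *risk at most $v$* if every $X_t$ has standard deviation at most $v$.

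Independent identical suppliers form one type with $X_t=1$, so their risk in this sense is zero.

Define
$$\varphi(x)=x(1-x)-\frac n4(1-x)^2,\qquad \Lambda=\beta\max_{1/\beta\le x\le1}\Big(x+v\sqrt{\varphi(x)}\Big).\tag{1}$$
The appendix evaluates this maximum:
$$\Lambda(n,v)=\begin{cases}1+v\sqrt{3/(4n)},&v(n-2)\ge2\sqrt{3n},\\[4pt] \dfrac{(n+1)\big(n+2+\sqrt{4+(n+4)v^2}\big)}{n(n+4)},&\text{otherwise.}\end{cases}\tag{2}$$
In particular, $\Lambda(n,0)=\beta$.

## 4. Network Formation with Fixed Prices

### 4.1. Network Formation Game

**Definition 2 (Network Formation Game).** Given $w$, retailers choose their links simultaneously, before supplies are realized. Retailer $i$ has expected payoff
$$u_i=\sum_{j\in g_i}\left(\frac{\mu_j(\Delta-w_j)-\langle S_j,Q\rangle}{d(j)}-c_j\right).$$

The game is finite, so it has a mixed Nash equilibrium. Equilibrium payoffs are nonnegative, because a retailer can form no links. In every network,
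$$\sum_i u_i\le\sum_{j\in\mathbb S_+}\mu_ja_j-\|Q\|^2.\tag{3}$$

### 4.2. Nash Equilibrium Analysis

We compare equilibrium supply with what price-taking retailers would buy. Let $z\in[0,1]^m$ maximize $\sum_jz_j\mu_ja_j-\frac12\|\sum_jz_jS_j\|^2$, and call $C=\sum_jz_jS_j$ the *competitive supply*. Optimality gives
$$\sum_j(z'_j-z_j)\big(\mu_ja_j-\langle S_j,C\rangle\big)\le0\quad\text{for all }z'\in[0,1]^m.\tag{4}$$
Taking $z'=0$ yields $\|C\|^2\le\Delta\,\mathbb E[C]$, so $\mathbb E[C]\le\Delta$. Put
$$\alpha_0=1+\frac1{4n},\qquad r_0=\frac{\sqrt{12n+1}}{4n},\qquad\eta=\sqrt{\Delta S^{max}}.$$

**Lemma 1 (Supply at a Pure Equilibrium).** *At any prices, every pure Nash equilibrium satisfies $\|Q-\alpha_0C\|\le r_0\|C\|+\eta$. Changing one supplier's price moves $C$ by at most $\eta$ in norm.*

*Proof of Lemma 1:* Let $M_j=\mu_ja_j-\langle S_j,Q\rangle$ and
$$B=\sum_{j\notin\mathbb S_+}z_jS_j,\qquad F=\sum_{j\notin\mathbb S_+}z_jM_j,\qquad G=\sum_{j\in\mathbb S_+}(1-z_j)M_j.$$
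Applying (4) to the indicator of $\mathbb S_+$ gives $\|Q-C\|^2\le F-G$. We bound $F-G$ using two deviations. Note that $0\le B\le C$ pointwise and $\|S_j\|^2\le S^{max}\mu_j$.

First, adding one vacant supplier $j$ gains retailer $i$ the amount $M_j-\langle S_j,Q_i\rangle-\|S_j\|^2\le0$. Average over $i$ and sum with weights $z_j$ to get
$$F\le\langle C,Q\rangle/n+\eta^2.\tag{5}$$

Second, let a retailer keep each of its links $j$ with probability $z_j$, and add each vacant $j$ with probability $\theta z_j$, all independently. The added supply has mean $\theta B$ over these draws, and expected squared norm at most $\theta^2\|B\|^2+\theta\eta^2$. Dropping links can only raise the market price, so ignoring this effect understates the gain. The links to an active supplier $j$ together earn at most $M_j$. Summing the expected gains over retailers therefore gives
$$-G-\theta\langle C-B,B\rangle+n\big(\theta F-\theta^2\|B\|^2-\theta\eta^2\big)\le0.$$
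Take $\theta=1/(2n)$ and use $\langle B,C-B/2\rangle\le\|C\|^2/2$. Then $F/2-G\le\|C\|^2/(4n)+\eta^2/2$. Adding half of (5),
$$\|Q-C\|^2\le\frac{\|C\|^2}{4n}+\frac{\langle C,Q\rangle}{2n}+\eta^2.$$
Completing the square gives $\|Q-\alpha_0C\|^2\le r_0^2\|C\|^2+\eta^2$.

Finally, suppose only $w_j$ changes, with new optimizer $z'$ and competitive supply $C'$. Adding the two instances of (4) gives $\|C'-C\|^2\le(z'_j-z_j)\mu_j(a'_j-a_j)\le\eta^2$. ∎

In a thick market we can be more precise and also cover mixed equilibria. Suppose that suppliers of each type charge a common price, and that these prices converge. We allow one exception, a *deviator* of fixed type charging a fixed price. Let $a_t$ be the limiting value of $a_j$ for nondeviating suppliers of type $t$.

The competitive supply is now $C=\sum_tz_tX_t$, where $z\ge0$ maximizes $\sum_ta_tz_t-\frac12\|\sum_tz_tX_t\|^2$. A maximizer exists because $\|\sum_tz_tX_t\|\ge\sum_tz_t$. It satisfies
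$$\langle X_t,C\rangle\ge a_t,\ \text{with equality if }z_t>0,\qquad\|C\|^2=\sum_ta_tz_t.\tag{6}$$

Choose a mixed Nash equilibrium in each chain. Let $\varepsilon_j$ be the probability that $j$ is active, and let $y_t=\mu\sum_{j\text{ of type }t}\varepsilon_j$. By Jensen's inequality and (3),
$$\Big(\sum_ty_t\Big)^2\le\mathbb E_g\|Q\|^2\le\Delta\sum_ty_t.$$
Hence $\sum_ty_t\le\Delta$ and $\mathbb E_g\|Q\|^2\le\Delta^2$. Pass to a subsequence on which $y$ converges, and write $Y=\sum_ty_tX_t$ for the limit. At least $R/2-1$ nondeviating suppliers of each type have $\varepsilon_j\le2\Delta/(\mu R)$, which tends to zero. We call them *idle*.

**Lemma 2 (Supply in a Thick Market).**

*(a) For every type, $a_t\le\beta\langle X_t,Y\rangle$. If the deviator $j$ has type $t$ and $\varepsilon_j\to0$, then also $a_j\le\beta\langle X_t,Y\rangle$.*

*(b) We have $Y=xC+Y^\perp$, with $x\in[1/\beta,1]$, $\langle Y^\perp,C\rangle=0$ and $\|Y^\perp\|^2\le\varphi(x)\|C\|^2$. Retailers together earn at least $\frac n4(1-x)^2\|C\|^2-o(1)$.*

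*Proof of Lemma 2:* (a) Let retailer $i$ add $j$ whenever its strategy does not already include $j$. In every realized network, the gain is at least
$$\mathbf 1\{j\text{ vacant}\}\,\mu(\Delta-w_j)-c_j-\langle S_j,Q+Q_i\rangle-\|S_j\|^2.$$
The noise assumptions give $\mathbb E_g\langle S_j,Q\rangle=\mu(\langle X_t,Y\rangle+o(1))$. Take expectations, average over $i$ and divide by $\mu$. We obtain $a_j\le\beta\langle X_t,Y\rangle+\Delta\varepsilon_j+o(1)$. Apply this to an idle supplier or to the deviator.

(b) Let $U$ be the retailers' total expected payoff. Orthogonality of the noise and Jensen's inequality give $\mathbb E_g\|Q\|^2\ge\|Y\|^2-o(1)$. By (3) and (6),
$$0\le U\le\langle C,Y\rangle-\|Y\|^2+o(1).\tag{7}$$
If $C=0$, then $Y=0$ and we take $x=1$. Otherwise let $x=\langle C,Y\rangle/\|C\|^2$. Summing (a) with weights $z_t$ gives $x\ge1/\beta$, and (7) gives $x\le1$.

Now let a retailer abandon its strategy and link to a set $J$ containing $\lfloor\theta z_t/\mu\rfloor$ idle suppliers of each type, where $\theta=(1-x)/2$. There are enough of them because $\mu R\to\infty$. Their supply $S_J$ satisfies $\|S_J-\theta C\|\to0$, and the new total supply is at most $Q+S_J$. The retailer earns at least
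$$\sum_{j\in J}\mu(a_j-\Delta\varepsilon_j)-\mathbb E_g\langle S_J,Q+S_J\rangle=\big(\theta(1-x)-\theta^2\big)\|C\|^2+o(1).$$
Thus $U\ge\frac n4(1-x)^2\|C\|^2-o(1)$. Substituting in (7) bounds $\|Y^\perp\|$. ∎

**Lemma 3 (Enclosing Ball; proof in the appendix).** *Let $v>0$. The maximizer $x^*$ in (1) satisfies $0<\sqrt{\varphi(x^*)}\le v/2$. There are $\alpha,r>0$, depending only on $n$ and $v$, such that $\beta(\alpha+r\sqrt\kappa)=\Lambda$ and every $Y$ as in Lemma 2(b) satisfies $\|Y-\alpha C\|\le r\|C\|$.*

Our constructions need a sufficient condition for equilibrium. It must cover deviations that drop and add many links at once.

**Lemma 4 (Stable Shared Networks).** *Suppose all supplies have mean $\mu$ and nonnegative covariances. Let every retailer link to the same nonempty set $A$, and put $q=\mu|A|$. Let $j^*$ be an optional distinguished vacant supplier. The network is a Nash equilibrium if there are numbers $e,f$ such that:*

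1. *$\Delta-w_j-(\langle S_j,Q\rangle+nc_j)/\mu\ge e$ for all $j\in A$;*
2. *$a_j-q\le f$ for all vacant $j\ne j^*$;*
3. *$f\le q/n$ and $qe/n\ge f^2/4+\mu\Delta$;*
4. *$\langle S_{j^*},S_j\rangle\ge\mu^2\Delta/(\beta q)$ for all $j\in A$, if $j^*$ is present.*

*No condition is placed on the price of $j^*$.*

*Proof of Lemma 4:* Suppose a retailer keeps a fraction $\lambda$ of its links and adds vacant suppliers other than $j^*$ with total mean supply $y$. Since $n\ge2$, dropped suppliers remain active. Covariances are nonnegative, so the gain is at most
$$-(1-\lambda)qe/n-\lambda qy/n+fy-y^2.$$
By condition 4, adding $j^*$ as well gains at most $\mu\Delta\big(1-(1+\lambda/n)/\beta\big)\le(1-\lambda)\mu\Delta$ more. The total is at most
$$\lambda\big[(f-q/n)y-y^2\big]+(1-\lambda)\big[fy-y^2+\mu\Delta-qe/n\big].$$
Both brackets are nonpositive by condition 3. ∎

## 5. Price and Network Formation with Strategic Suppliers

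### 5.1. Price and Network Formation Game

**Definition 3 (Two-Stage Game).** Suppliers choose prices simultaneously, and retailers then play the network formation game. Supplier $j$ earns $\pi_j=\mu_j(w_j-k_j)$ if active, and zero otherwise. An *equilibrium* consists of a price vector and a possibly mixed network equilibrium for every price vector, such that no supplier gains by changing its price. It is *pure* if the networks on the path and after unilateral price changes are pure. It is *symmetric* if suppliers of the same type charge the same price on the path.

These are subgame perfect equilibria with deterministic prices. Symmetry places no restriction on retailers. Our upper bounds apply to whichever such equilibria exist, and Section 6 constructs them explicitly.

### 5.2. Central Planner

Consumer surplus is $\frac12\|Q\|^2$, so expected welfare is
$$W=\mathbb E_g\Big[\sum_iu_i+\sum_j\pi_j+\tfrac12\|Q\|^2\Big].$$
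Wholesale payments cancel, and a planner uses one link per active supplier. Hence
$$W^{opt}=\max_A\Big(\sum_{j\in A}\mu_jb_j-\tfrac12\Big\|\sum_{j\in A}S_j\Big\|^2\Big).\tag{8}$$

### 5.3. Nash Equilibrium Analysis

We begin with a guarantee for arbitrary finite chains.

**Theorem 1 (Welfare of Pure Equilibria).** *Suppose $\sigma_j\le v\mu_j$ for all $j$, and $S^{max}\le\Delta$. Every pure equilibrium satisfies*
$$\sqrt{W^{opt}}\le\Gamma\sqrt W+8\sqrt{\kappa\Delta S^{max}},\qquad\text{where }\ \Gamma=\frac{\beta(\alpha_0+r_0\sqrt\kappa)}{\alpha_0-r_0}.$$

*Proof of Theorem 1:* Let $C$ be the competitive supply at the equilibrium prices. For $n\ge2$, we have $\alpha_0+r_0\le7/4$ and $\alpha_0-r_0\ge1/2$. By both parts of Lemma 1, the supply $Q'$ after any unilateral price change satisfies $\|Q'-\alpha_0C\|\le r_0\|C\|+3\eta$.

Suppose the deviating supplier $j$ is vacant after the change. No retailer gains by adding it, so its new value $a'_j$ obeys
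$$\mu_ja'_j\le\beta\langle S_j,Q'\rangle+\mu_jS^{max}\le H_j,$$
where, using $\|S_j\|\le\sqrt\kappa\,\mu_j$,
$$H_j=\beta\alpha_0\langle S_j,C\rangle+\mu_j\big[\beta\sqrt\kappa\,(r_0\|C\|+3\eta)+S^{max}\big].$$
Any price with $\mu_ja'_j>H_j$ therefore makes $j$ active and earns it $\mu_j(b_j-a'_j)$. It follows that its equilibrium profit is at least $\max(0,\mu_jb_j-H_j)$.

Let $\Pi$ be total supplier profit. Let $A$ attain (8), with total supply $Q^*$. Since $\sum_{j\in A}\mu_j\le\|Q^*\|$, we have $\sum_{j\in A}H_j\le D\|Q^*\|$, where
$$D=\beta(\alpha_0+r_0\sqrt\kappa)\|C\|+3\beta\sqrt\kappa\,\eta+S^{max}.$$
Consequently,
$$W^{opt}\le\Pi+D\|Q^*\|-\tfrac12\|Q^*\|^2\le\Pi+\tfrac12D^2.$$

On the path, Lemma 1 gives $(\alpha_0-r_0)\|C\|\le\|Q\|+\eta$. Since $\Gamma\le\frac{21}4\sqrt\kappa$ and $S^{max}\le\eta$, we get $D\le\Gamma\|Q\|+11\sqrt\kappa\,\eta$. As $\Gamma\ge1$ and $2W\ge2\Pi+\|Q\|^2$, the triangle inequality yields $\sqrt{2W^{opt}}\le\Gamma\sqrt{2W}+11\sqrt\kappa\,\eta$. ∎

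For thick markets we obtain bounds that will prove exact. Let
$$P(n,v)=\frac{2(n+1)^2}{n(2n+1)}\,\Lambda(n,v)^2.$$

**Theorem 2 (Prices and Welfare in Thick Markets).** *Consider a thick market of risk at most $v$, and any sequence of symmetric equilibria.*

*(a) $W^{opt}\le P(n,v)\,W+o(1)$.*

*(b) If all types have $k_t=0$ and $\gamma_t=\gamma<\Delta$, and all suppliers charge a common price $w$, then $w\le(\Delta-\gamma)(1-1/\Lambda)+o(1)$.*

*Proof of Theorem 2:* By continuity of $\Lambda$, assume $v>0$. It suffices to consider subsequences along which prices and the on-path vector $y$ converge. Let $C$ be as in (6), and put $b_t=\Delta-k_t-\gamma_t$.

An idle supplier of type $t$ earns $o(\mu)$. Let it deviate to $k_t+\delta$, for a small fixed $\delta>0$. It then earns $\mu\delta$ times its new probability of being active, so that probability must tend to zero. Apply Lemma 2 to the continuation equilibria, along a further subsequence. The competitive supply is still $C$, and the limit $Y'$ satisfies $b_t-\delta\le\beta\langle X_t,Y'\rangle$. Use Lemma 3 and $\|X_t\|\le\sqrt\kappa$, and let $\delta\downarrow0$:
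$$b_t\le\beta\big(\alpha\langle X_t,C\rangle+r\sqrt\kappa\,\|C\|\big)\quad\text{for every }t.\tag{9}$$

(a) Suppose the planner uses mean supply $y^*_t$ from type $t$, and put $Y^*=\sum_ty^*_tX_t$. Then $\sum_ty^*_t\le\|Y^*\|$. Noise only lowers welfare, so (8) and (9) give
$$W^{opt}\le\Lambda\|C\|\|Y^*\|-\tfrac12\|Y^*\|^2\le\tfrac12\Lambda^2\|C\|^2.$$
On the path, supplier profits are nonnegative. Lemma 2(b) gives
$$W\ge\Big(\frac{x^2}2+\frac n4(1-x)^2\Big)\|C\|^2-o(1).$$
The coefficient increases for $x\ge n/(n+2)$. Its minimum on $[1/\beta,1]$ is therefore $n(2n+1)/(4(n+1)^2)$, which proves (a).

(b) All types have the same $b=\Delta-\gamma>0$ and the same limit $a=b-\lim w$. By (9), $C\ne0$. By (6), $\|C\|^2=a\,\mathbb E[C]$, so $\|C\|\le a$, and some type has $\langle X_t,C\rangle=a$. For that type, (9) gives $b\le\Lambda a$. ∎

For independent identical supplies, part (b) bounds the price by $\Delta/(n+1)+o(1)$. The same holds with one shock common to all suppliers. There is then a single type, so $Y'=xC$ and $b\le\beta a$. Higher prices need a richer pattern of dependence.

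## 6. Price Formation Under Correlated Supplies

Throughout this section, $\zeta\ge0$ is any bounded random variable with mean 1 and standard deviation $v>0$.

**Theorem 3 (Collusive Prices).** *Let $0\le w<\Delta(1-1/\Lambda)$ and $\varepsilon>0$. There is a finite chain with zero unit costs and a common link cost such that:*

- *every supply is distributed as $\mu\zeta$, with $\mu<\varepsilon$;*
- *all correlations between distinct suppliers lie in $[0,\sqrt3/(2v\sqrt n)]$;*
- *in some pure equilibrium, every supplier charges $w$, fewer than $\varepsilon m$ suppliers are active, and $W\le(1-w^2/\Delta^2+\varepsilon)W^{opt}$.*

*The price $w$ is also a common pure equilibrium price in a thick market of risk $v$, obtained by scaling down these suppliers and making perfectly correlated copies of them.*

*Proof of Theorem 3:* **Parameters.** Put $a=\Delta-w$ and $q=x^*a$. By Lemma 3, $\rho^*=\sqrt{\varphi(x^*)}/(vx^*)$ lies in $(0,1)$. Moreover, $\beta q(1+\rho^*v^2)=\Lambda a>\Delta$. Choose a rational $\rho=h/\ell$ slightly below $\rho^*$, with $1\le h<\ell$, so that
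$$(x^*\rho v)^2<\varphi(x^*),\qquad\Delta<\beta q(1+\rho v^2).\tag{10}$$
Writing $\chi=(1-x^*)/x^*\le1/n$, we have
$$\rho^2v^2<\chi-n\chi^2/4\le3/(4n).$$

**Supplies.** Take a large prime $p>\ell$. The types are the polynomials of degree at most $h$ over $\mathbb F_p$. Let $\zeta_{\omega,\nu}$, for $\omega\in\{1,\dots,\ell\}$ and $\nu\in\mathbb F_p$, be independent copies of $\zeta$. Let $I$ be uniform on $\{1,\dots,\ell\}$ and independent of them. Define
$$X_t=\zeta_{I,\,t(I)}.$$
Each $X_t$ is distributed as $\zeta$. The correlation of $X_t$ and $X_u$ is the fraction $\theta(t,u)$ of points of $\{1,\dots,\ell\}$ at which $t$ and $u$ agree. For $t\ne u$, it is at most $\rho$.

Let $N(t)$ consist of the polynomials
$$t(\omega)+\nu\prod_{\omega'\in H}(\omega-\omega'),\qquad\nu\ne0,\quad H\subset\{1,\dots,\ell\},\quad|H|=h.$$
There are $L=(p-1)\binom\ell h$ of them, and each has $\theta(t,u)=\rho$. Fix integers $R\ge s\ge1$ and set $\mu=q/(sL)$. Each type $t$ has $R$ suppliers, with supply $\mu X_t$ and link cost $\mu\gamma$.

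**Networks.** Choose $s$ suppliers of each type in $N(t)$. In the network $g^t$, every retailer links to exactly these suppliers, so total mean supply is $q$.

At any point $\omega\in\{1,\dots,\ell\}$, a uniform element of $N(t)$ equals $t(\omega)$ with probability $\rho$. It takes each other value with probability $(1-\rho)/(p-1)$. Hence, for any type $u$, with $\theta=\theta(t,u)$,
$$\langle X_u,Q\rangle=q+qv^2\Big(\theta\rho+\frac{(1-\theta)(1-\rho)}{p-1}\Big).\tag{11}$$

Suppose all suppliers charge $w$, except possibly one supplier $j^*$ of type $t$. Apply Lemma 4 with
$$f=a-q,\qquad e=a-q-qv^2\Big(\rho^2+\frac{(1-\rho)^2}{p-1}\Big)-n\gamma.$$
Condition 1 follows from (11), condition 2 from $a_j=a-\gamma$, and condition 4 from (10). Also $f\le q/n$, because $x^*\ge1/\beta$. As $p\to\infty$ and $\gamma\to0$,
$$qe-nf^2/4\ \longrightarrow\ a^2\big(\varphi(x^*)-(x^*\rho v)^2\big)>0,$$
while $\mu\le q/L\to0$. So condition 3 holds for large $p$ and small $\gamma$, uniformly in $s$ and $R$. Thus $g^t$ is a Nash equilibrium whatever $j^*$ charges.

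**Strategies.** All suppliers charge $w$, and retailers form $g^0$, the network of the zero polynomial. If one supplier of type $t$ changes its price, retailers form $g^t$. At all other price vectors they play any mixed equilibrium. A deviating supplier is vacant and earns zero, so this is a pure equilibrium.

**Welfare.** Since $q\le a$, we have $W\le\Delta q-q^2/2\le(\Delta^2-w^2)/2$. For large $p$, we have $\mu m\ge\Delta$, and the planner can activate each supplier independently with probability $\Delta/(\mu m)$. Two independent uniform polynomials agree at a given point with probability $1/p$. Therefore
$$W^{opt}\ge\Delta(\Delta-\gamma)-\tfrac12\big(\Delta^2(1+v^2/p)+\Delta\mu\kappa\big),\tag{12}$$
and the right side tends to $\Delta^2/2$ as $p\to\infty$ and $\gamma\to0$.

For the finite chain, take $R=s=1$. The active fraction $L/p^{h+1}$ then tends to zero. For the thick market, fix $p$ and $\gamma$, and take $R=s^2$ with $s\to\infty$. ∎

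When $v/\sqrt n\to\infty$, the sustainable price tends to $\Delta$ and relative welfare tends to zero. In the finite chain, all pairwise correlations tend to zero at the same time.

**Theorem 4 (Exact Price of Anarchy).** *For every $n\ge2$, $v>0$ and $\varepsilon>0$, some thick market without noise and of risk $v$ has pure symmetric equilibria with $\liminf W^{opt}/W\ge P(n,v)-\varepsilon$.*

*Proof of Theorem 4:* Take the thick market of Theorem 3, with $a=\Delta-w$ close to $\Delta/\Lambda$. Add a riskless type $*$, with $X_*=1$, with $\gamma_*$ slightly below $3a/(4(n^2-1))$, and with $k_*=w-\gamma_*$. This cost is positive, since $w/a$ is close to $\Lambda-1\ge1/n>3/(4(n^2-1))$.

Riskless suppliers charge $k_*$, so $a_*=a$. The others charge $w$. Every $g^t$ still satisfies Lemma 4, including after a riskless supplier raises its price. Let retailers form $g^t$ after a deviation by a polynomial type $t$, and $g^0$ after a deviation by type $*$. Every deviator earns zero.

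On the path, let all retailers link to the same $\lceil a/(\beta\mu)\rceil$ riskless suppliers. Their supply $q_*$ tends to $a/\beta$ from above. Apply Lemma 4 with
$$f=a-q_*\le q_*/n,\qquad e=f-(n-1)\gamma_*.$$
In the limit, $f=q_*/n=a/(n+1)$ and $e>f/4$. The lemma's conditions thus hold for small $\mu$.

Suppliers earn nothing on the path, so $W=q_*e+q_*^2/2$. Let $\mu\to0$, and then let $\gamma_*$ approach its upper limit. Welfare tends to $n(2n+1)a^2/(4(n+1)^2)$. By (12), $\liminf W^{opt}$ can be made at least $\Delta^2/2$ minus any positive amount. Letting $a\downarrow\Delta/\Lambda$ finishes the proof. ∎

To remove thickness and symmetry, consider all sequences of chains with fixed $\Delta$, with $\sigma_j\le v\mu_j$ and $S^{max}\to0$, and with $W^{opt}$ bounded away from zero. Let $\mathrm{PoA}(n,v)$ be the supremum of $\limsup W^{opt}/W$ over these sequences and their pure equilibria.

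**Corollary 1 (Square-Root Law).** *Uniformly in $v>0$,*
$$\mathrm{PoA}(n,v)=\Big(1+v\sqrt{3/(4n)}\Big)^2\big(1+O(n^{-1/2})\big).$$
*As $n\to\infty$, it tends to 1 if and only if $v=o(\sqrt n)$.*

*Proof of Corollary 1:* Theorems 1 and 4 give $P\le\mathrm{PoA}\le\Gamma^2$. Taking $x=1/\beta$ in (1) gives $P\ge\Lambda^2\ge(1+v\sqrt{3/(4n)})^2$. For the upper bound, use $\sqrt\kappa\le1+v$ and $r_0=\sqrt{3/(4n)}\,(1+O(1/n))$ in the definition of $\Gamma$. ∎

So far, suppliers have become small at fixed $n$. Amelkin and Vohra (2019a) instead assume enough retailers that some remain unlinked. High prices survive in that regime too, with a square root now in the number of suppliers.

**Theorem 5 (Arbitrarily Many Retailers).** *Fix $\zeta$. For every sufficiently large prime $p$, there are $m=p^2$ suppliers with the following properties. Their supplies are distributed as $\mu\zeta$, with pairwise correlations in $[0,2/\sqrt m]$. They have zero unit costs and a common link cost. For every $n\ge2$, there is a pure equilibrium with the same common price $w=(1+o(1))\,v^2\Delta/\sqrt m$, where $o(1)$ refers to $p\to\infty$.*

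*Proof of Theorem 5:* Use the supplies of Theorem 3 with $h=R=s=1$, $\ell=(p+1)/2$ and $\rho=1/\ell$. Choose $q$ so that $\Delta=q(1+\rho v^2)$. Then $q=2\mu\ell(\ell-1)$. Set
$$w=qv^2\rho(1-\rho)/2-\mu,\qquad0<c\le\mu^2/2.$$
This price is positive for large $p$ and has the stated asymptotics. Modify $g^t$ so that each supplier in $N(t)$ has $d=\min(n,\lfloor\mu^2/c\rfloor)\ge2$ links, assigned to retailers arbitrarily.

Here $(1-\rho)/(p-1)=\rho/2$. By (11), the quantity $\mu(\Delta-w_j)-\langle S_j,Q\rangle$ is:

- equal to $\mu^2$ for active suppliers;
- at most zero for supplier $t$, at any price;
- equal to $\mu^2+\mu qv^2\rho^2/2\le\mu^2\kappa=\|S_j\|^2$ for all others, which have $\theta=0$.

No unilateral deviation reduces total supply, because $d\ge2$. Existing links earn a nonnegative amount and cannot earn more after a deviation. A new link to a vacant supplier loses money. A new link to an active supplier is possible only if $d<n$, and then earns at most $\mu^2/(d+1)-c<0$. Thus $g^t$ is a Nash equilibrium whatever supplier $t$ charges, and the strategies of Theorem 3 apply. ∎

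## 7. Price Formation Under Dedicated Supply

The equilibria above rely on rivals absorbing the output that a retailer gives up. We now remove this feature. Under *dedicated supply*, each link to $j$ commissions a separate batch $S_j$. Then $Q_i=\sum_{j\in g_i}S_j$ and $Q=\sum_iQ_i$, and payoffs are
$$u_i=\sum_{j\in g_i}\mu_ja_j-\langle Q_i,Q\rangle,\qquad\pi_j=d(j)\,\mu_j(w_j-k_j).$$
The planner may also commission several batches.

**Theorem 6 (Welfare Under Dedicated Supply).** *In any thick market with dedicated supply, whatever its risk, every sequence of symmetric equilibria satisfies*
$$W=\Big(1-\frac1{(n+1)^2}\Big)W^{opt}+o(1),$$
*and total supplier profit tends to zero.*

*Proof of Theorem 6:* Let $y_t$ be $\mu$ times the expected number of links to type $t$, and pass to convergent subsequences as before. The bound $\sum_ty_t\le\Delta$ and the proof of Lemma 2(a) are unchanged. In particular, $\|C\|^2\le\beta\langle C,Y\rangle$.

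Dropping a link to $j$ changes retailer $i$'s payoff by $-\mu a_j+\langle S_j,Q+Q_i\rangle-\|S_j\|^2$. This has nonpositive expectation for every link of every strategy in the retailer's support. Sum over links and retailers, and use $\sum_i\|Q_i\|^2\ge\|Q\|^2/n$ and (6). We obtain
$$\beta\|Y\|^2-o(1)\le\beta\,\mathbb E_g\|Q\|^2\le\sum_ta_ty_t+o(1)\le\langle C,Y\rangle+o(1).\tag{13}$$
Together with $\|C\|^2\le\beta\langle C,Y\rangle$, this gives $\|\beta Y-C\|^2\le0$. Thus $Y=C/\beta$, both on the path and after a deviation to a fixed price. All terms in (13) converge to $\|C\|^2/\beta$.

The idle-supplier deviation in the proof of Theorem 2 now gives $b_t\le\langle X_t,C\rangle$ for every type. Since $a_t\le b_t$,
$$\sum_tb_ty_t=\sum_ta_ty_t=\|C\|^2/\beta.$$
Supplier profits therefore vanish, and $W\to(1/\beta-1/(2\beta^2))\|C\|^2$.

The inequalities $b_t\le\langle X_t,C\rangle$ also give $W^{opt}\le\frac12\|C\|^2$. Using $\lfloor z_t/\mu\rfloor$ suppliers of each type attains this value in the limit. Finally, $2/\beta-1/\beta^2=1-1/(n+1)^2$. ∎

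The remaining loss is that of an ordinary linear Cournot market with $n$ firms.

## 8. Conclusion

We have determined how far correlated yields can weaken price competition when demand is linear and retailers share their suppliers' output equally. In thick markets, the worst common markup falls as $1/n$ at most under independence, but only as $v/\sqrt n$ under arbitrary dependence. The same ratio governs worst-case welfare, exactly for symmetric equilibria of thick markets and asymptotically for pure equilibria with small suppliers. In the former class, dedicated supply removes the effect.

We have not treated nonlinear demand, randomized prices, or mixed networks combined with asymmetric prices.

## Appendix. Proofs

*Proof of Lemma 3:* On $[1/\beta,1]$ we have $n(1-x)\le x$, so $\varphi(x)\ge\frac34x(1-x)$. The function $x+v\sqrt{\varphi(x)}$ is strictly concave, and its slope tends to $-\infty$ as $x\uparrow1$. Hence $x^*<1$ and $\tau=\sqrt{\varphi(x^*)}>0$. The first-order condition is
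$$2\tau/v+\varphi'(x^*)\le0,\quad\text{with equality if }x^*>1/\beta.\tag{14}$$
Since $\varphi'(x)=1-2x+n(1-x)/2\ge-1$, we get $\tau\le v/2$.

Put $\alpha=x^*-\tau/v$, which is positive because $x^*\ge2/3$, and put $r=\tau\sqrt\kappa/v$. Then
$$\alpha+r\sqrt\kappa=x^*+v\tau=\Lambda/\beta.$$
The quadratic $\psi(x)=(x-\alpha)^2+\varphi(x)$ has leading coefficient $-n/4$, so it is concave. Its derivative at $x^*$ is the left side of (14). Thus $x^*$ maximizes $\psi$ on $[1/\beta,1]$, and
$$\|Y-\alpha C\|^2\le\psi(x)\|C\|^2\le\psi(x^*)\|C\|^2=r^2\|C\|^2.\qquad∎$$

*Proof of formula (2):* At $x=1/\beta$ we have $\varphi=3n/(4(n+1)^2)$ and $\varphi'=-(n-2)/(2(n+1))$. The slope of the concave objective in (1) is there equal to $1-v(n-2)/(2\sqrt{3n})$. If this is nonpositive, the endpoint is optimal, which gives the first case.

Otherwise the constraint $x\ge1/\beta$ does not bind. With $x_0=(n+2)/(n+4)$,
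$$\varphi(x)=\frac{n+4}4\big[(1-x_0)^2-(x-x_0)^2\big].$$
By Cauchy–Schwarz, the maximum of $x+v\sqrt{\varphi(x)}$ is
$$x_0+(1-x_0)\sqrt{1+(n+4)v^2/4}.$$
Multiplying by $\beta$ gives the second case. ∎
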